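# The Exact Price of Unobserved Linearity: Honest Oracle Inference in Partially Linear Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the $p$ components of an additive panel model with fixed effects, when it is unknown which components are linear. Existing oracle intervals have root-$n$ length on the linear components. Their validity requires every nonlinear component to be separated from the straight lines, and for fixed $p$ this defect cannot be repaired. We show that it can be repaired when the regressors are numerous. Suppose there are $n$ observations, the smoothness is $m$, and at most $k$ components are nonlinear. Root-$n$ intervals that are uniformly valid for all but a vanishing fraction of the components exist if and only if
$$p/n^{1/m}\to\infty\qquad\text{and}\qquad k=o\big(p\,n^{-1/(2m+1)}(\log p)^{(2m+2)/(2m+1)}\big).$$
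In that case they can be as short as the usual post-selection intervals, constant included, and their validity needs neither separation nor sparsity. The threshold follows from upper and lower bounds on interval length that match without a logarithmic gap. The results cover short and large panels, dependent regressors, and heteroskedastic, serially correlated errors, under a growth condition that allows an undersmoothed additive sieve to be fitted.

## 1. Introduction

Partially linear panel models combine individual heterogeneity with flexible functional forms; see Henderson et al. (2008). Much depends on which regressors are declared linear. With $n=NT$ observations, the effect of a linear regressor can be learned at rate $n^{-1/2}$, while a general $m$-smooth effect can only be learned at rate $n^{-m/(2m+1)}$. Economic theory rarely says which case applies. Zhang et al. (2011), Huang et al. (2012) and Lian et al. (2015) therefore let the data choose the linear components. Liu et al. (2019) brought this idea to panels with fixed effects and added inference. For a fixed number of regressors, with each nonlinear component a fixed distance from the straight lines, their intervals behave like those of an oracle who knows the structure.

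Two questions remain. (a) Can oracle intervals be trusted when no such separation is known? (b) If not, how much longer must they be?

The classical answer to (a) is negative. An interval that is valid uniformly over a smoothness class must have nonparametric length even at a linear function (Low, 1997; Cai and Low, 2004), and oracle properties of selection procedures are not uniform (Leeb and Pötscher, 2005). Known remedies remove part of the parameter space (Hoffmann and Nickl, 2011), impose a shape (Cai et al., 2013), or change the target (Genovese and Wasserman, 2008). Recent inference for additive models, such as Gregory et al. (2021) and Kim and Choi (2026), works at the nonparametric rate.

This paper shows that the answer changes when many regressors are studied together, and it locates the change exactly. Call $p$ intervals *$(\alpha,q)$-honest* if, for every additive $m$-smooth function, their shortfalls from coverage $1-\alpha$ add up to at most $q$. Thus $q$ is a budget for invalid intervals. Suppose that at most $k$ components are nonlinear, that $q$ exceeds $\sqrt p$ by a power of $p$, and that $24k\le q<(1/8-\alpha)p$. We prove that the minimax squared length on the linear components is of order
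$$\frac1n+n^{-\frac{2m}{2m+1}}\left\{\Big(\frac{\sqrt p}{q}\Big)^{\frac{2m}{2m+1}}+\frac kq\,(\log p)^{-\frac{2m+2}{2m+1}}\right\}.$$
One procedure attains this rate without knowing $k$. Root-$n$ length therefore costs a budget of order
$$q^*=\sqrt p\;n^{\frac1{2m}}+k\,n^{\frac1{2m+1}}(\log ep)^{-\frac{2m+2}{2m+1}}.\tag{1.1}$$
For fixed $p$ this exceeds the number of intervals. For $p\gg n^{1/m}$ and moderate $k$, it is a vanishing fraction of that number.

The first term of (1.1) has a simple explanation. An $m$-smooth bump of height $n^{-1/2}$ has width at least of order $n^{-1/(2m)}$. Its squared signal-to-noise ratio can be as small as $n^{-1/(2m)}$, so no test can see it. However, $q$ such bumps add $qn^{-1/(2m)}$ to a sum of squares whose noise is of order $\sqrt p$. The data can thus certify that few components carry a harmful bump, although they cannot certify this for any given component. The second term arises because the $k$ nonlinear components can imitate this collective signal.

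Several ideas come from earlier work. Coverage on average goes back to Wahba (1983). Closest in spirit are Cai et al. (2014), who average over the points of one curve, and Armstrong et al. (2022), who average over many normal means and control moments of the biases. Our quadratic bias bound follows the risk estimation method for confidence balls (Baraud, 2004; Robins and van der Vaart, 2006). Carpentier and Verzelen (2019) found a logarithmic gain of the kind above when testing the sparsity of a Gaussian vector. Polynomial approximation and moment matching are used as in Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019). To our knowledge, the rate and the threshold are new, as is the statistic that attains them. It multiplies polynomials across resolution levels and estimates each factor from separate individuals, so only a bound on the error variances is needed.

Section 2 states the problem and Section 3 constructs the intervals. Section 4 contains the main results. Section 5 discusses the tuning parameters and the limits of the theory. All proofs are in the Appendix.

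**Notation:** We write $|\cdot|$ for Euclidean norm, cardinality or interval length, and $\|\cdot\|$ for the $L^2[0,1]$ norm or the operator norm. A function is *centered* if its integral is zero. An additive function $u(\mathbf z)=\sum_ju_j(z_j)$ always has centered components, and $\|u\|^2=\sum_j\|u_j\|^2$. Let $(x)_+=\max(x,0)$ and $\operatorname{lev}(x)=\lceil\log_2x\rceil$. The two-sided normal critical value at level $x$ is $\operatorname{cv}(x)$.

## 2. Partially Linear Panel Model and Honest Coverage

For $i=1,\dots,N$ and $t=1,\dots,T$, with $T\ge2$, we observe $Y_{it}$ and $\mathbf Z_{it}\in[0,1]^p$ satisfying
$$Y_{it}=f(\mathbf Z_{it})+\mu_i+\epsilon_{it},\qquad f(\mathbf z)=\sum_{j=1}^pf_j(z_j).\tag{2.1}$$
The fixed effects $\mu_i$ are arbitrary and may depend on the regressors. Put $n=NT$ and $\psi(z)=z-1/2$. Each centered component has a unique decomposition
$$f_j=\beta_j\psi+g_j,\qquad g_j\perp\{1,\psi\}.$$
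The set of nonlinear components is $S=S(f)=\{j:g_j\ne0\}$.

Fix $m>1$, $A>0$, $a\ge2$ and $0<\eta\le1/(2m)$, and let $r=\lceil m\rceil-1$. The norm $\|g\|_{C^m}$ is $\max_{l\le r}\|g^{(l)}\|_\infty$ plus the Hölder seminorm of $g^{(r)}$ of order $m-r$. Let $\mathcal P$ be the set of laws of (2.1) for which $\|g_j\|_{C^m}\le A$ for all $j$ and Assumptions 1 and 2 of Section 4 hold. Let $\mathcal P_k$ be the subset with $|S|\le k$. No lower bound is placed on the nonzero $g_j$.

The targets are $f_j(z_j)$, where from now on $z_1,\dots,z_p$ are given points with $|\psi(z_j)|\ge1/a$. This restriction keeps us away from the midpoint, where all centered linear functions vanish.

**Definition.** Intervals $\mathrm{CI}_1,\dots,\mathrm{CI}_p$ are *$(\alpha,q)$-honest* if
$$\sup_{P\in\mathcal P}\ \sum_{j=1}^p\Big(P\big(f_j(z_j)\notin\mathrm{CI}_j\big)-\alpha\Big)_+\le q.\tag{2.2}$$

The case $q=0$ is classical honesty. If $q=o(p)$, then under every law all but $o(p)$ of the intervals individually have coverage at least $1-\alpha-o(1)$. Average coverage $1-\alpha$ is the weaker property of being $(0,\alpha p)$-honest. Coverage is always required on all of $\mathcal P$. The subclass $\mathcal P_k$ is used only to measure length.

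## 3. Estimation and Interval Construction

The procedure selects a structure, refits it, and widens the resulting intervals by a data-driven bound on their biases. It uses $m,A,a,\eta$, a level $\alpha\in(0,1)$, a budget $q\in[p^{1/2+\eta},p]$, and a small number $\gamma\in(0,\alpha/5)$.

### 3.1 Centered Piecewise Polynomials

Let $V_s$ be the space of centered functions that are polynomials of degree at most $r$ on each of the $2^s$ dyadic subintervals of $[0,1]$. Let $\Pi_s$ and $\Pi_-$ be the orthogonal projections onto $V_s$ and onto the span of $\psi$. As with the centralized splines of Liu et al. (2019), the linear and nonlinear parts are then orthogonal. The Legendre basis on each subinterval and Taylor's theorem give a constant $K=K(m,A)$ such that
$$\|u\|_\infty\le K2^{s/2}\|u\|\quad(u\in V_s),\qquad\|g_j-\Pi_sg_j\|_\infty\le K2^{-ms}.\tag{3.1}$$

Put $\bar s=\operatorname{lev}((np\log n)^{1/(2m)})$. Every level used below is at most $\bar s$. Let $V$ be the space of additive functions with components in $V_{\bar s}$. For $S'\subset\{1,\dots,p\}$, let $V(S')$ be the subspace whose components outside $S'$ are linear.

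Write $\mathbf W_i=(\mathbf Z_{i1},\dots,\mathbf Z_{iT})$, $u(\mathbf W_i)=(u(\mathbf Z_{it}))_{t\le T}$ and $\mathbf Y_i=(Y_{it})_{t\le T}$. Let $H$ be the $T\times T$ matrix that subtracts the time mean. For a group $I$ of individuals, the within estimator is
$$\widehat f^I=\mathop{\rm argmin}_{u\in V}\sum_{i\in I}\big|H(\mathbf Y_i-u(\mathbf W_i))\big|^2 .$$
Ties are broken by minimum norm. Let $I_0$ consist of the first $\lceil N/\log N\rceil$ individuals and $I_1$ of the others. To *split* a set $I$ into $M$ groups means to choose $M$ disjoint nonrandom subsets of size $\lfloor|I|/M\rfloor$.

### 3.2 Selection and Refitting

Let $s_0=\operatorname{lev}(n^{2/(4m+1)})$, and let $M_0$ be the smallest odd integer above $2\log N$. Split $I_0$ into $2M_0$ groups, of size $N_0$ say, with estimators $\widehat f^1,\dots,\widehat f^{2M_0}$. Put $\sigma_0^2=4a^2/(N_0T)$ and $\lambda=\sigma_0^2(\dim V_{s_0})^{1/2}$. The selected nonlinear set is
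$$\widehat S=\Big\{j:\ \mathop{\rm median}_{b\le M_0}\big\langle(\Pi_{s_0}-\Pi_-)\widehat f_j^{2b-1},(\Pi_{s_0}-\Pi_-)\widehat f_j^{2b}\big\rangle>6\lambda\Big\}.\tag{3.2}$$
Its complement is denoted by $\widehat J$.

Let $\widetilde f$ be the within estimator over $V(\widehat S)$ computed from $I_1$. For $j\in\widehat J$ we can write $\widetilde f_j(z_j)=\sum_{i\in I_1}w_{ij}^\top\mathbf Y_i$, where the weights $w_{ij}=Hw_{ij}$ depend only on the regressors and $\widehat S$. The clustered standard error uses residuals from the unrestricted fit:
$$\widehat{\rm se}_j^2=\sum_{i\in I_1}\Big(w_{ij}^\top\big(\mathbf Y_i-\widehat f^{I_1}(\mathbf W_i)\big)\Big)^2.\tag{3.3}$$
The omitted-variable bias is described by the linear map
$$(\Lambda u)_j=(\Pi_-u_j)(z_j)-\sum_{i\in I_1}w_{ij}^\top u(\mathbf W_i),\qquad u\in V,\ j\in\widehat J.$$

### 3.3 A Bound on All but $q$ Biases

All vectors in this subsection are indexed by $\widehat J$. Let $D=2^d$ be the largest power of two with
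$$e^{(9+3m)D}\le p^{\eta/(2m+1)}.\tag{3.4}$$
We take $p$ large enough that $d\ge0$, so $D\asymp\log p$. Define
$$s_1=\operatorname{lev}\big((n/D)^{1/(2m+1)}\big),\qquad s_2=\operatorname{lev}\big((nq/\sqrt p)^{1/(2m+1)}\big).$$
Then $s_1+d\le s_2$, by (3.4) and $q\ge p^{1/2+\eta}$.

**Coarse levels.** For $u\in V$ and $1\le l\le d$, put
$$(L_0u)_j=\big((\Pi_{s_1}-\Pi_-)u_j\big)(z_j),\qquad(L_lu)_j=\big((\Pi_{s_1+l}-\Pi_{s_1+l-1})u_j\big)(z_j).$$
Let $M_1$ be the smallest odd integer above $2\log p$, and split $I_1$ into $M=M_1+4D$ groups. Define
$$\sigma_1^2=\frac{8a^2K^22^{s_1}M}{n},\qquad R=\max\{12\sigma_1,(1+2^m)K2^{-ms_1}\},\qquad\tau=\frac{R}{(1-2^{1-m})D},$$
and let $R_l=2^{-ml}R$ and $D_l=2^{-l}D$.

The first $M_1$ groups are used for screening. Let $J'$ be the set of $j\in\widehat J$ for which the median of $(L_0\widehat f^I)_j$ over these groups lies in $[-R/2,R/2]$.

Next give two of the remaining groups to each pair $(l,b)$ with $0\le l\le d$ and $1\le b\le D_l$, using no group twice. This is possible because $2\sum_lD_l<4D$. Applying $L_l$ to the two estimators gives vectors $U_{lb}$ and $U'_{lb}$. Set
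$$\widehat P_j=\prod_{l=0}^d\prod_{b=1}^{D_l}\left(1-\frac{U_{lb,j}U'_{lb,j}}{R_l^2\sin^2\frac{b\pi}{2D_l+1}}\right),\qquad e_p=\gamma^{-1/2}p^{\frac12+\frac\eta{2m+1}},\tag{3.5}$$
$$\widehat G=|\widehat J\setminus J'|+3\Big(\sum_{j\in J'}(1-\widehat P_j)+e_p\Big)_+.$$
The quantity $\widehat G$ is a soft count of the components whose coarse bias reaches $\tau$. Put $\widehat\delta_1=\tau(2\widehat G/q)^{1/2}$ if $2\widehat G<q$, and $\widehat\delta_1=\infty$ otherwise.

**Fine levels.** Define
$$(Fu)_j=\big((\Pi_{s_2}-\Pi_{s_1+d})u_j\big)(z_j)+(\Lambda u)_j,\qquad\sigma_2^2=\frac{16a^2(K2^{s_2/2}+4a)^2}n.$$
Split $I_1$ afresh into two groups $I',I''$, and put
$$\widehat\delta_2^{\,2}=\frac2q\Big(2\big\langle F\widehat f^{I'},F\widehat f^{I''}\big\rangle+6\sigma_2^2\sqrt p/\gamma\Big)_+.$$
The bias bound is
$$\widehat\delta=\widehat\delta_1+\widehat\delta_2+K2^{-ms_2}.\tag{3.6}$$

### 3.4 Algorithm

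With $s_3=\operatorname{lev}(n^{1/(2m+1)})$, define the nonparametric interval
$$\mathrm{NP}_j(x)=(\Pi_{s_3}\widehat f_j^{I_1})(z_j)\pm x^{-1/2}K\big(3a2^{s_3/2}n^{-1/2}+2^{-ms_3}\big).$$
The full procedure is as follows.

(a) Compute $\widehat S$ from (3.2), and then $\widetilde f$, the standard errors (3.3) and the bound (3.6).

(b) For $j\in\widehat S$, report $\mathrm{CI}_j=\mathrm{NP}_j(\alpha/2)$.

(c) For $j\in\widehat J$, report the shorter of $\mathrm{NP}_j(\gamma)$ and
$$\widetilde f_j(z_j)\pm\big(\operatorname{cv}(\alpha-5\gamma)\,\widehat{\rm se}_j+\widehat\delta\big).\tag{3.7}$$

**Remark 1.** The algorithm needs $O(\log N)$ least squares fits and no nonconvex optimization. It does not use $k$.

## 4. Asymptotic Theory

Limits are taken as $N\to\infty$. The quantities $T,p,k,q$ may depend on $N$, so short and large panels are treated together. Let $\mathbb Z=(\mathbf W_1,\dots,\mathbf W_N)$ and $\boldsymbol\epsilon_i=(\epsilon_{it})_{t\le T}$. The following conditions are maintained throughout.

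**Assumption 1.** The $\mathbf W_i$ are independent. For every $i$ and every additive $u$,
$$a^{-1}\|u\|^2\le T^{-1}\mathbb E|Hu(\mathbf W_i)|^2\le a\|u\|^2.$$

**Assumption 2.** Given $\mathbb Z$, the $\boldsymbol\epsilon_i$ are independent with mean zero. For every unit vector $v\in\mathbb R^T$, $\mathbb E[(v^\top\boldsymbol\epsilon_i)^2\mid\mathbb Z]\ge a^{-1}$ and $\mathbb E[(v^\top\boldsymbol\epsilon_i)^4\mid\mathbb Z]\le a^2$.

**Assumption 3.** $p\,(np)^{1/(2m)}\le N^{1-\eta}$.

**Remark 2.** Assumption 1 holds, for a suitable $a$, if the density of $\mathbf W_i$ is bounded above and below. It also holds for uniform marginals joined by a Gaussian copula whose correlation matrix has eigenvalues bounded above and below. This follows from a Hermite expansion, because Hadamard powers of a correlation matrix keep its eigenvalue bounds; see Guo and Zhang (2022). Assumption 2 imposes strict exogeneity and allows unknown heteroskedasticity and serial correlation.

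**Remark 3.** Assumption 3 says that an undersmoothed additive sieve can be fitted. In a short panel it allows $p=n^x$ for any $x<(2m-1)/(2m+1)$. This range contains the threshold $n^{1/m}$ when $m>(3+\sqrt{17})/4\approx1.78$. For $m=2$ the threshold is $n^{1/2}$ and the range extends to $n^{3/5}$. For $m=4$ these values are $n^{1/4}$ and $n^{7/9}$.

### 4.1 Lower Bound

Define
$$\Delta^2=n^{-\frac{2m}{2m+1}}\left\{\Big(1\wedge\frac{\sqrt p}q\Big)^{\frac{2m}{2m+1}}+\Big(1\wedge\frac kq\Big)(\log ep)^{-\frac{2m+2}{2m+1}}\right\},\tag{4.1}$$
where both minima equal one if $q=0$.

**Theorem 1.** *There is $c>0$, depending only on $m,A,a$, such that the following holds for all large $N$. Let $0\le k\le p$, and let $\alpha,q\ge0$ satisfy $\alpha+q/p<1/8$. Then all $(\alpha,q)$-honest intervals satisfy*
$$\sup_{P\in\mathcal P_k}\ \frac1p\sum_{j\notin S}P\Big(|\mathrm{CI}_j|\ge c\,(n^{-1/2}+\Delta)\Big)\ge\frac16.$$
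*This remains true if the errors are known to be i.i.d. standard normal and the regressors have any known law satisfying Assumption 1.*

When $q\le\sqrt p$, the bound has order $n^{-m/(2m+1)}$. The intervals $\mathrm{NP}_j(\alpha/2)$ attain this order, so searching for linear components gains nothing in rate. The same is true for every admissible $q$ when $p$ is fixed. Taking $\alpha=0$ shows that even average coverage rules out root-$n$ length when $p=o(n^{1/m})$.

### 4.2 Honesty and Optimal Length

**Theorem 2.** *Fix $0<\alpha<1$ and $0<\gamma<\alpha/5$. There is a constant $C$, depending only on $m,A,a,\eta,\alpha,\gamma$, such that the following holds whenever $N,p\ge C$ and $p^{1/2+\eta}\le q\le p$.*

*(a) The intervals of Section 3.4 are $(\alpha,q)$-honest, and each has length at most $Cn^{-m/(2m+1)}$.*

*(b) For every $k\le q/24$, every $P\in\mathcal P_k$ and every $j\notin S$,*
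$$P\big(|\mathrm{CI}_j|\le C(n^{-1/2}+\Delta)\big)\ge1-4\gamma.$$

Theorems 1 and 2 determine the minimax length up to a constant, including the power of the logarithm.

The proof also shows where the budget is spent. Let $\rho=C'n^{-2m/(4m+1)}\log N$, with $C'$ as in Lemma A.5. Up to the logarithm, this is the detection boundary of Ingster (1993). Every component with $\|g_j\|>\rho$ has an individually valid interval. If every nonlinear component has $\|g_j\|>\rho$, as under the separation assumed by Liu et al. (2019), then all $p$ intervals are individually valid.

### 4.3 Oracle Inference

For a nonrandom set $S'$ and $j\notin S'$, consider the within estimator of $f_j(z_j)$ over $V(S')$ based on all $N$ individuals. Let $\operatorname{sd}_j(S')$ be its standard deviation given $\mathbb Z$. The oracle interval has length $2\operatorname{cv}(\alpha)\operatorname{sd}_j(S)$. The usual post-selection interval, which treats $\widehat S$ as true, has length $2\operatorname{cv}(\alpha)\operatorname{sd}_j(\widehat S)$. Recall $q^*$ from (1.1).

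**Theorem 3.** *Fix $0<\alpha<1$. Suppose $q\le p$ and $q/q^*\to\infty$. If $\gamma\to0$ slowly enough, the intervals of Section 3.4 are $(\alpha,q)$-honest for all large $N$. Moreover, uniformly over $P\in\mathcal P_k$ and $j\notin S$, we have $P(\widehat S\subset S)\to1$ and*
$$|\mathrm{CI}_j|=(1+o_P(1))\,2\operatorname{cv}(\alpha)\operatorname{sd}_j(\widehat S)=O_P(n^{-1/2}).$$
*This length is at most $1+o_P(1)$ times the oracle length in each of the following cases:*

*(a) $\operatorname{Cov}(\boldsymbol\epsilon_i\mid\mathbb Z)$ is the same multiple of the identity for all $i$;*

*(b) $\|g_j\|>\rho$ for all $j\in S$.*

Say that intervals have *root-$n$ length on $\mathcal P_k$* if $|\mathrm{CI}_j|=O_P(n^{-1/2})$ uniformly over $P\in\mathcal P_k$ and $j\notin S$.

**Corollary 1.** *Fix $0<\alpha<1/8$. Intervals that have root-$n$ length on $\mathcal P_k$, and are $(\alpha,q)$-honest for some $q=o(p)$, exist if and only if*
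$$\frac p{n^{1/m}}\to\infty\qquad\text{and}\qquad\frac kp\cdot\frac{n^{1/(2m+1)}}{(\log ep)^{(2m+2)/(2m+1)}}\to0.\tag{4.2}$$
*Under (4.2) they can be chosen to satisfy all conclusions of Theorem 3.*

The corollary is a dichotomy. Either unobserved linearity can be exploited with no first-order widening of the post-selection intervals, or even the oracle's rate is out of reach.

## 5. Choice of Tuning Parameters

The budget $q$ is part of the inferential statement, like $\alpha$. Under (4.2), the choice $q=(pq^*)^{1/2}$ works. Any other choice allowed by Theorem 2 still gives $(\alpha,q)$-honest intervals, although they may be longer.

A lower bound $m$ on the smoothness must be supplied. In the regime of Theorem 3 the constants $A$ and $a$ need not be known. The class $\mathcal P$ grows with both, so they may be sent to infinity slowly, in the same way that $\gamma$ is sent to zero. This multiplies $\rho$ by a slowly growing factor.

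Our constants are chosen for transparent proofs and are conservative, and we make no claim about performance in small samples. We do not treat $p$ beyond Assumption 3. We also leave open the exact order of the length when $\sqrt p<q<p^{1/2+\eta}$, and when $\sqrt p<q<24k$. These two ranges lie far below $q^*$ and do not affect Corollary 1.

## Appendix

Constants $c,C$ may change from line to line, and all $o(1)$ terms are uniform over $\mathcal P$. Assumption 3 implies $p\le N$ and $\log n\asymp\log N$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $G$ be a sum of independent positive semidefinite matrices of dimension $d_0$, each of norm at most $L$. Suppose the eigenvalues of $\mathbb EG$ lie in $[x_-,x_+]$. Then
$$P(\lambda_{\min}(G)\le x_-/2)\le d_0e^{-x_-/(8L)},\qquad P(\lambda_{\max}(G)\ge2x_+)\le d_0e^{-x_+/(3L)}.\tag{A.1}$$

### A.1 Proof of Theorem 1

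We may assume $q>0$. Indeed, replacing $q=0$ by a small positive number weakens (2.2) and changes $\Delta$ by a bounded factor. Put $\omega=4q/p<1/2$.

Let $(np)^{-1/(2m)}\le h\le1$. Let $\phi_1,\dots,\phi_p$ be centered functions with
$$\phi_j(z_j)=1,\qquad\|\phi_j\|^2\le a^2h,\qquad\|\phi_j\|_\infty\le a.\tag{A.2}$$
Put $\zeta=(2a^3nh)^{-1/2}$. For $\theta\in\mathbb R^p$, let $P_\theta$ be the law with $f_j=\zeta\theta_j\phi_j$, the given law of the regressors, i.i.d. standard normal errors, and $\mu_i=-T^{-1}\sum_tf(\mathbf Z_{it})$. For a probability measure $\nu$ on $\mathbb R$, write $\bar\nu$ for its convolution with $\mathcal N(0,1)$.

**Lemma A.1.** *Let $0<x\le1/100$. Suppose that probability measures $\nu_0,\nu_1$ satisfy:*

*(i) $P_\theta\in\mathcal P$ whenever every $\theta_j$ lies in the support of $\nu_0+\nu_1$;*

*(ii) $\nu_1\ge\frac\omega2(\delta_x+\delta_{-x})$;*

*(iii) $\mathrm{TV}(\bar\nu_0,\mathcal N(0,1))\le1/100$ and $\mathrm{TV}(\bar\nu_0^{\otimes p},\bar\nu_1^{\otimes p})\le1/100$;*

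*(iv) $\mathbb E|S|\le k/100$ when $\theta\sim\nu_0^{\otimes p}$.*

*Then, for large $N$, all $(\alpha,q)$-honest intervals satisfy*
$$\sup_{P\in\mathcal P_k}p^{-1}\sum_{j\notin S}P(|\mathrm{CI}_j|\ge2\zeta x)\ge1/6.$$

*Proof.* Under $P_\theta$ the stacked response is $\Phi\theta+\boldsymbol\epsilon$, where column $j$ of $\Phi$ stacks the vectors $\zeta H\phi_j(\mathbf W_i)$. By Assumption 1 and (A.2), $\mathbb E\Phi^\top\Phi$ has norm at most $1/2$. Each individual contributes to $\Phi^\top\Phi$ a matrix of norm at most $\zeta^2a^2Tp\le p/(Nh)\le N^{-\eta}$. By (A.1), $\|\Phi\|\le1$ with probability $1-o(1)$.

On that event, the response has the same conditional law as $\Phi X+(\mathrm{Id}-\Phi\Phi^\top)^{1/2}\xi$, where $X\sim\mathcal N(\theta,\mathrm{Id}_p)$ and $\xi$ is an independent standard normal vector. Hence the total variation between two mixtures of the $P_\theta$ is at most $o(1)$ plus that between the corresponding mixtures of $\mathcal N(\theta,\mathrm{Id}_p)$.

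Let $\mathbb Q$ be the mixture under $\nu_0^{\otimes p}$. Let $\mathbb Q_{j,\pm}$ be the mixture in which $\theta_j=\pm x$ and the other coordinates are i.i.d. $\nu_1$. By (iii),
$$\mathrm{TV}(\mathbb Q,\mathbb Q_{j,\pm})\le x/2+0.02+o(1)\le0.025+o(1).$$
Integrate the sum in (2.2) against $\nu_1^{\otimes p}$. Its terms are nonnegative, so (ii) gives
$$\frac\omega2\sum_j\sum_\pm\big\{\mathbb Q_{j,\pm}(\pm\zeta x\notin\mathrm{CI}_j)-\alpha\big\}\le q.$$
Thus $p^{-1}\sum_j\sum_\pm\mathbb Q_{j,\pm}(\pm\zeta x\notin\mathrm{CI}_j)\le2\alpha+1/2\le3/4$. An interval shorter than $2\zeta x$ misses at least one of the points $\pm\zeta x$. Therefore
$$\frac1p\sum_j\mathbb Q(|\mathrm{CI}_j|\ge2\zeta x)\ge1-0.75-0.05-o(1).$$
By (iv), dropping the indices in $S$ costs at most $0.01$. By Markov's inequality, dropping the $\theta$ with $|S|>k$ costs at most $0.01$. What remains is $0.18-o(1)>1/6$. ∎

**Lemma A.2.** *Let $D'\ge1$ be an integer and $0<x\le R'$. There is a signed measure $\varsigma$ on $[-R',R']$, of total variation norm at most $5(D'x/R')^2$, such that*
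$$\int Q\,d\varsigma=\frac{Q(x)+Q(-x)}2-Q(0)$$
*for every polynomial $Q$ of degree at most $2D'$.*

*Proof.* The function $y\mapsto Q(R'\sin y)$ is a trigonometric polynomial of degree at most $2D'$. By Bernstein's inequality, its second derivative is bounded by $4D'^2\sup_{[-R',R']}|Q|$. Taylor's formula at $\pm\arcsin(x/R')$, together with $\arcsin(x/R')\le\pi x/(2R')$, bounds the right side in absolute value by $(\pi^2/2)(D'x/R')^2\sup|Q|$. Now apply the Hahn–Banach and Riesz representation theorems. ∎

*Proof of Theorem 1.* We apply Lemma A.1 three times. The largest of the three lengths gives the theorem. For condition (iii) we use
$$\mathrm{TV}(\bar\nu_0^{\otimes p},\bar\nu_1^{\otimes p})\le\tfrac12\big(e^{p\chi^2}-1\big)^{1/2},\qquad\chi^2=\chi^2(\bar\nu_1\,\|\,\bar\nu_0).$$

*The parametric term.* Take $h=1$, $\phi_j=\psi/\psi(z_j)$, $x=1/100$ and $\nu_0=\nu_1=(\delta_x+\delta_{-x})/2$. All components are linear, (i)–(iv) hold, and $\zeta x\asymp n^{-1/2}$.

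For the other two terms, fix a smooth function $\kappa$ supported on $[-1/4,1/4]$, with $0\le\kappa\le1$ and $\kappa(0)=1$. Put $\kappa_j(z)=\kappa((z-z_j)/h)$ and $\bar\kappa_j=\int_0^1\kappa_j\le h/2$. Then $\phi_j=(\kappa_j-\bar\kappa_j)/(1-\bar\kappa_j)$ satisfies (A.2), and its nonlinear part has $C^m$ norm at most $Ch^{-m}$. Hence (i) holds for priors on $[-R',R']$ if $h=C(R'^2/n)^{1/(2m+1)}$ with $C$ large. With this choice,
$$(\zeta x)^2\asymp x^2R'^{-2/(2m+1)}n^{-2m/(2m+1)}.\tag{A.3}$$
Both constructions below have $cp^{-1/2}\le R'^2\le C\log(ep)$. So $h$ lies in the required range for large $N$.

*The first term of (4.1).* Take $R'=x$ and $x^2=10^{-4}(1\wedge\sqrt p/q)$. Let $\nu_0=\delta_0$ and $\nu_1=(1-\omega)\delta_0+\frac\omega2(\delta_x+\delta_{-x})$. Then
$$p\chi^2=p\omega^2(\cosh x^2-1)\le p\omega^2x^4\le16\cdot10^{-8}.$$
Conditions (i)–(iv) hold, and (A.3) is of the order of the first term.

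*The second term of (4.1).* Suppose $k\ge1$. Take
$$D'=\lceil\log p\rceil+5,\qquad R'^2=2D'/e^2,\qquad x^2=10^{-4}(1\wedge k/q)R'^2/D'^2.$$
Let $\varsigma=\varsigma_+-\varsigma_-$ be the Jordan decomposition of the measure in Lemma A.2. Taking $Q=1$ shows that $\varsigma_+$ and $\varsigma_-$ have the same mass $y$, and $y\le2.5\cdot10^{-4}(1\wedge k/q)$. Define probability measures
$$\nu_0=(1-\omega y)\delta_0+\omega\varsigma_+,\qquad\nu_1=(1-\omega-\omega y)\delta_0+\omega\varsigma_-+\frac\omega2(\delta_x+\delta_{-x}).$$
Since $p\omega y\le10^{-3}k$, conditions (ii), (iv) and the first half of (iii) hold.

The moments of $\nu_0$ and $\nu_1$ agree up to order $2D'$, and $\bar\nu_0\ge\frac12\mathcal N(0,1)$. Expanding the two densities in Hermite polynomials and using $l!\ge(l/e)^l$ gives
$$\chi^2\le2\sum_{l>2D'}\frac{\big(\int\theta^l\,d(\nu_1-\nu_0)\big)^2}{l!}\le8\sum_{l>2D'}\Big(\frac{eR'^2}l\Big)^l\le8\sum_{l>2D'}e^{-l}\le\frac{5e^{-10}}{p^2}.$$
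This gives the second half of (iii). Finally $x^2R'^{-2/(2m+1)}\asymp(1\wedge k/q)D'^{-(2m+2)/(2m+1)}$, so (A.3) is of the order of the second term. ∎

### A.2 Proof of Theorem 2

Let $\bar f\in V$ have components $\Pi_{\bar s}f_j$, and put $\mathbf r_i=H(f-\bar f)(\mathbf W_i)$. Identify $V$ with a Euclidean space through an orthonormal basis. Let $X_i$ be the matrix of the map $u\mapsto Hu(\mathbf W_i)$. By (3.1), the Cauchy–Schwarz inequality and Assumption 3, for large $N$,
$$\|X_i\|^2\le K^2Tp2^{\bar s}\le nN^{-\eta/2}.\tag{A.4}$$

Let $\Omega$ be the event, determined by $\mathbb Z$ and $f$, on which $\sum_i|\mathbf r_i|^2\le(\log n)^{-1/2}$ and
$$\frac{|I|T}{2a}\|u\|^2\le\sum_{i\in I}|X_iu|^2\le2a|I|T\|u\|^2\qquad(u\in V)\tag{A.5}$$
holds for $I=I_0$, for $I=I_1$, and for every group used in Section 3.

Call a random vector $U$ *$\sigma$-accurate for $\theta$* if $\mathbb E\langle v,U-\theta\rangle^2\le\sigma^2|v|^2$ for all $v$.

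**Lemma A.3.** *We have $P(\Omega)=1-o(1)$. On $\Omega$ and given $\mathbb Z$, each $\widehat f^I$ is $\sigma$-accurate for $\bar f$ with $\sigma^2=4a^2/(|I|T)$. Estimators from disjoint groups are conditionally independent.*

*Proof.* There are $O(\log N)$ groups, each of size at least $cN/\log^2N$. By (A.1) and (A.4), (A.5) fails with probability at most $CN\log N\exp(-cN^{\eta/2}/\log^2N)$. Also $\mathbb E\sum_i|\mathbf r_i|^2\le anpK^22^{-2m\bar s}\le C/\log n$. Markov's inequality now gives the first claim.

Let $G=\sum_{i\in I}X_i^\top X_i$ and $w_i=X_iG^{-1}v$. Then $\langle v,\widehat f^I-\bar f\rangle=\sum_{i\in I}w_i^\top(\boldsymbol\epsilon_i+\mathbf r_i)$. Its conditional second moment is at most $(a+1)\sum_i|w_i|^2$, and $\sum_i|w_i|^2=v^\top G^{-1}v\le2a|v|^2/(|I|T)$. Independence follows from Assumption 2. ∎

**Lemma A.4.** *(a) Let $M$ be odd. The median of $M$ independent $\sigma$-accurate estimates of $\theta\in\mathbb R$ is within $6\sigma$ of $\theta$ with probability at least $1-e^{-M}$.*

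*(b) If $U,U'$ are independent and $\sigma$-accurate for $\theta\in\mathbb R^{d_0}$, then*
$$\big\{\mathbb E(\langle U,U'\rangle-|\theta|^2)^2\big\}^{1/2}\le2\sigma|\theta|+\sigma^2\sqrt{d_0}.$$

*Proof.* In (a), failure requires at least half of the estimates to err by more than $6\sigma$. This has probability at most $2^M36^{-M/2}\le e^{-M}$.

In (b), put $\xi=U-\theta$ and $\xi'=U'-\theta$. The difference equals $\langle\theta,\xi\rangle+\langle\theta,\xi'\rangle+\langle\xi,\xi'\rangle$, and $\mathbb E\langle\xi,\xi'\rangle^2\le\sigma^2\mathbb E|\xi'|^2\le\sigma^4d_0$. ∎

**Lemma A.5.** *There is $C'=C'(m,A,a)$ such that, with $\rho=C'n^{-2m/(4m+1)}\log N$,*
$$P\big(\{j:\|g_j\|>\rho\}\subset\widehat S\subset S\big)=1-o(1).$$

*Proof.* Work on $\Omega$, and let $x_j=\|\Pi_{s_0}g_j\|$. By Lemmas A.3 and A.4, with conditional probability at least $1-pe^{-M_0}\ge1-1/N$, every median in (3.2) is within $12\sigma_0x_j+6\lambda$ of $x_j^2$.

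On this event, $g_j=0$ implies $j\notin\widehat S$. Conversely, $j\notin\widehat S$ implies $x_j^2\le12\lambda+12\sigma_0x_j$, and hence $x_j^2\le168\lambda$. Then
$$\|g_j\|^2\le168\lambda+K^22^{-2ms_0}\le\rho^2,$$
because $\lambda\asymp n^{-4m/(4m+1)}\log^2N$. ∎

From now on, work on $\Omega$ and condition on $\mathcal G$, the $\sigma$-field generated by $\mathbb Z$ and the errors of $I_0$. Then $\widehat S$, the weights $w_{ij}$ and the maps $\Lambda,F$ are fixed. The errors of $I_1$ keep their conditional law, so Lemma A.3 still applies to groups in $I_1$.

For $j\in\widehat J$, define
$$B_j=g_j(z_j)+(\Lambda\bar f)_j,\qquad v_j=\sum_{i\in I_1}\operatorname{Var}(w_{ij}^\top\boldsymbol\epsilon_i\mid\mathcal G).$$
By the definition of $\Lambda$,
$$\widetilde f_j(z_j)-f_j(z_j)+B_j=\sum_{i\in I_1}w_{ij}^\top(\boldsymbol\epsilon_i+\mathbf r_i).\tag{A.6}$$

**Lemma A.6.** *The map $\Lambda$ vanishes on $V(\widehat S)$, and $\|\Lambda\|\le4a$. Uniformly on $\Omega$ and in $j\in\widehat J$, we have $v_j\asymp1/n$, $\widehat{\rm se}_j^2/v_j\to1$ in conditional probability, and the conditional law of (A.6) divided by $\widehat{\rm se}_j$ tends to $\mathcal N(0,1)$.*

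*Proof.* Let $u'$ be the within least squares projection of $u\in V$ onto $V(\widehat S)$, computed on $I_1$. Then $(\Lambda u)_j=(\Pi_-(u_j-u_j'))(z_j)$, which is at most $\sqrt3\|u_j-u'_j\|$ in absolute value. By (A.5), $\|u-u'\|\le2a\|u\|$. This proves the first sentence.

Let $G$ be the Gram matrix of $I_1$ restricted to $V(\widehat S)$. Let $e$ represent the functional $u\mapsto u_j(z_j)$ on that space, so that $|e|=\sqrt{12}\,|\psi(z_j)|\asymp1$. Then $w_{ij}=X_iG^{-1}e$. By (A.4) and (A.5),
$$\sum_i|w_{ij}|^2\asymp1/n,\qquad\max_i|w_{ij}|^2\le CN^{-\eta/2}/n.$$
Assumption 2 gives $v_j\asymp1/n$ and $\sum_i\mathbb E[(w_{ij}^\top\boldsymbol\epsilon_i)^4\mid\mathcal G]\le CN^{-\eta/2}v_j^2$. Lyapunov's theorem then gives the normal limit of $v_j^{-1/2}\sum_iw_{ij}^\top\boldsymbol\epsilon_i$. Chebyshev's inequality gives $v_j^{-1}\sum_i(w_{ij}^\top\boldsymbol\epsilon_i)^2\to1$. Also $\sum_i|w_{ij}^\top\mathbf r_i|=o(n^{-1/2})$ by the Cauchy–Schwarz inequality.

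The $i$th term inside the square in (3.3) equals
$$w_{ij}^\top\boldsymbol\epsilon_i+w_{ij}^\top\mathbf r_i-w_{ij}^\top X_i(\widehat f^{I_1}-\bar f).$$
By Lemma A.3 and (A.4), the sum of squares of the last terms has conditional mean at most $Cn^{-1}\sum_i\|X_i\|^2|w_{ij}|^2=o(1/n)$. Hence $\widehat{\rm se}_j^2/v_j\to1$, and Slutsky's lemma finishes the proof. ∎

The next two lemmas analyze the product (3.5). For an integer $E\ge1$, define
$$Q_E(x)=\prod_{b=1}^E\left(1-\frac{x^2}{\sin^2\frac{b\pi}{2E+1}}\right).$$

**Lemma A.7.** *For $|x|\le1$ we have $|Q_E(x)|\le1-\frac13\min(1,E^2x^2)$. Moreover, $\prod_{b=1}^E\sin^{-2}\frac{b\pi}{2E+1}\le4^E$.*

*Proof.* We have
$$Q_E(\sin y)=\frac{\sin((2E+1)y)}{(2E+1)\sin y},$$
since both sides are polynomials of degree $E$ in $\sin^2y$ with the same zeros and the value one at zero. Comparing leading coefficients shows that the product in the lemma equals $4^E/(2E+1)$.

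Let $x_1=\sin\frac\pi{2E+1}$, which lies between $\frac2{2E+1}$ and $\frac\pi{2E+1}$. If $|x|\le x_1$, all factors of $Q_E$ lie in $[0,1]$, so $0\le Q_E(x)\le1-x^2/x_1^2\le1-E^2x^2/3$. If $|x|>x_1$, the displayed identity gives $|Q_E(x)|\le1/((2E+1)x_1)\le1/2$. ∎

Put $\theta^l=L_l\bar f$ and $P_j=\prod_{l=0}^dQ_{D_l}(\theta^l_j/R_l)$.

**Lemma A.8.** *With conditional probability at least $1-1/p-\gamma$, the following statements all hold:*

*(i) $J'$ contains every $j\in\widehat J\setminus S$;*

*(ii) $|\theta_j^l|\le R_l$ for all $j\in J'$ and $0\le l\le d$;*

*(iii) $|\sum_{j\in J'}(\widehat P_j-P_j)|\le e_p$.*

*Proof.* Each of the $M$ groups has at least $N/(2M)$ members, and $\|L_l\|\le K2^{(s_1+l)/2}$ by (3.1). So $L_l\widehat f^I$ is $2^{l/2}\sigma_1$-accurate for $\theta^l$.

By Lemma A.4(a), with probability at least $1-pe^{-M_1}\ge1-1/p$, every screening median is within $6\sigma_1\le R/2$ of $\theta_j^0$. This gives (i), and (ii) for $l=0$. For $l\ge1$, (3.1) gives $|\theta^l_j|\le(1+2^m)K2^{-m(s_1+l)}\le R_l$.

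Now condition also on the screening groups, and suppose the event just described occurs. Put $y_l=2^{(m+1/2)l}$. The vectors $U_{lb}/R_l$ and $U'_{lb}/R_l$ are all independent, and each is $y_l$-accurate for $\theta^l/R_l$. By (ii), their coordinates in $J'$ have root mean square at most $2y_l$. The same bound holds for the targets. So factor $(l,b)$ of (3.5) has root mean square at most
$$5y_l^2\sin^{-2}\frac{b\pi}{2D_l+1},\tag{A.7}$$
whether or not its vectors are replaced by their targets.

Replace the vectors by their targets one at a time. This turns $\sum_{J'}\widehat P_j$ into $\sum_{J'}P_j$ in fewer than $4D$ steps. The sum is affine in each vector. Hence the step that replaces $U_{lb}$ changes it by $\langle\Gamma,(U_{lb}-\theta^l)/R_l\rangle$, where $\Gamma$ is supported on $J'$ and independent of $U_{lb}$. The root mean square of this change is at most $y_l(\sum_j\mathbb E\Gamma_j^2)^{1/2}$.

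Each $\Gamma_j$ is a product of independent terms. The term from factor $(l,b)$ has root mean square at most $2y_l\sin^{-2}\frac{b\pi}{2D_l+1}$, and the other terms obey (A.7). The steps for $U'_{lb}$ are identical. By Lemma A.7, the total change therefore has root mean square at most
$$4D\sqrt p\prod_{l=0}^d(20y_l^2)^{D_l}\le4D\sqrt p\,\exp\big\{2D\log20+2D(2m+1)\log2\big\}\le\sqrt p\,e^{(9+3m)D}.$$
Here we used $\sum_l2^{-l}\le2$ and $\sum_ll2^{-l}\le2$. Statement (iii) follows from (3.4) and Markov's inequality. ∎

**Lemma A.9.** *Let $N$ and $p$ be large. With conditional probability at least $1-3\gamma$, both of the following hold.*

*(a) At most $q$ indices $j\in\widehat J$ satisfy $|B_j|>\widehat\delta$.*

*(b) If $|\widehat J\cap S|\le k\le q/24$ and $\|g_j\|\le\rho$ for all $j\in\widehat J$, then $\widehat\delta\le C\Delta$.*

*Proof.* Put $x_j=\sum_{l=0}^d\theta^l_j=(\Pi_{s_1+d}g_j)(z_j)$ and $\theta^F=F\bar f$. Then
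$$B_j=x_j+\theta_j^F+(g_j-\Pi_{s_2}g_j)(z_j).\tag{A.8}$$
By (3.1) and Lemmas A.3 and A.6, the vectors $F\widehat f^{I'}$ and $F\widehat f^{I''}$ are independent and $\sigma_2$-accurate for $\theta^F$. By Lemma A.4(b), with probability at least $1-\gamma$,
$$\Big|\big\langle F\widehat f^{I'},F\widehat f^{I''}\big\rangle-|\theta^F|^2\Big|\le\gamma^{-1/2}\big(2\sigma_2|\theta^F|+\sigma_2^2\sqrt p\big)\le\tfrac12|\theta^F|^2+3\sigma_2^2\sqrt p/\gamma.$$
This implies
$$|\theta^F|^2\le\frac q2\,\widehat\delta_2^{\,2}\le3|\theta^F|^2+12\sigma_2^2\sqrt p/\gamma.\tag{A.9}$$
For $p\ge1/\gamma$, (A.9) and the conclusions of Lemma A.8 hold together with probability at least $1-3\gamma$. Work on this event.

(a) Since $\sum_lR_l/D_l\le\tau$, we have $|x_j|\le\tau\max_lD_l|\theta_j^l|/R_l$. For $j\in J'$, apply Lemma A.7 to the factor of $P_j$ that attains the maximum, and bound the other factors by one in absolute value. This gives $1-P_j\ge\frac13\min(1,x_j^2/\tau^2)$. By Lemma A.8(iii),
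$$\sum_{j\in\widehat J}\min(1,x_j^2/\tau^2)\le\widehat G.$$
If $2\widehat G<q$, each $j$ with $|x_j|>\widehat\delta_1$ contributes more than $2\widehat G/q$ to this sum. So there are at most $q/2$ such indices. If $2\widehat G\ge q$, there are none.

By (A.9), at most $q/2$ indices have $|\theta_j^F|>\widehat\delta_2$. The last term of (A.8) is at most $K2^{-ms_2}$ in absolute value. This proves (a).

(b) Since $M\asymp D\asymp\log p$, we have $R\asymp(D/n)^{m/(2m+1)}$. Therefore
$$\tau^2\asymp n^{-\frac{2m}{2m+1}}(\log p)^{-\frac{2m+2}{2m+1}},\qquad2^{-2ms_2}\asymp\frac{\sigma_2^2\sqrt p}q\asymp\Big(\frac{\sqrt p}{nq}\Big)^{\frac{2m}{2m+1}}.\tag{A.10}$$
In particular, $\Delta^2\asymp k\tau^2/q+2^{-2ms_2}$.

Every $j\in\widehat J\setminus S$ lies in $J'$ and has $P_j=1$. Every other $j\in J'$ has $1-P_j\le2$. Hence $\widehat G\le6k+6e_p$. Since $q\ge p^{1/2+\eta}$,
$$e_p/q\le\gamma^{-1/2}(\sqrt p/q)^{2m/(2m+1)},$$
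which is below $1/24$ for large $p$. Thus $2\widehat G<q$, and (A.10) gives $\widehat\delta_1\le C\Delta$.

Because $\Lambda$ vanishes on $V(\widehat S)$, we have $|\Lambda\bar f|\le4a(\sum_{j\in\widehat J}\|g_j\|^2)^{1/2}\le4a\sqrt k\,\rho$. With (3.1) this gives
$$|\theta^F|\le\sqrt k\big(2K2^{-m(s_1+d)}+4a\rho\big)\le C\sqrt k\,\tau.$$
The last step uses $m>1$ and $\rho=o(\tau)$. By (A.9) and (A.10), $\widehat\delta_2+K2^{-ms_2}\le C\Delta$. ∎

*Proof of Theorem 2.* (a) The length bound holds because every $\mathrm{CI}_j$ is at most as long as $\mathrm{NP}_j(\gamma)$. By Lemma A.3, (3.1) and Markov's inequality, on $\Omega$ the interval $\mathrm{NP}_j(x)$ misses $f_j(z_j)$ with conditional probability at most $x$.

Let $\mathcal E$ consist of the $\lfloor q\rfloor$ indices in $\widehat J$ with the largest $|B_j|$, with ties broken by index. If $\widehat J$ has fewer elements, let $\mathcal E=\widehat J$. This set is $\mathcal G$-measurable. On the event of Lemma A.9(a), every $j\in\widehat J\setminus\mathcal E$ has $|B_j|\le\widehat\delta$.

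For such $j$, a miss requires one of three events:

- $\mathrm{NP}_j(\gamma)$ misses;
- the conclusion of Lemma A.9(a) fails;
- the absolute value of (A.6) exceeds $\operatorname{cv}(\alpha-5\gamma)\widehat{\rm se}_j$.

By Lemmas A.6 and A.9, their conditional probabilities add up to at most $\alpha-\gamma+o(1)$. For $j\in\widehat S$, the conditional probability of a miss is at most $\alpha/2$. Since $P(\Omega^c)=o(1)$, for large $N$ we obtain
$$P\big(f_j(z_j)\notin\mathrm{CI}_j\big)\le\alpha+P(j\in\mathcal E)\qquad\text{for every }j.$$
Now $\sum_jP(j\in\mathcal E)\le q$, which proves (2.2).

(b) By Lemmas A.5, A.6 and A.9(b), with probability at least $1-3\gamma-o(1)$ we have $j\in\widehat J$, $\widehat{\rm se}_j\le Cn^{-1/2}$ and $\widehat\delta\le C\Delta$. The length of (3.7) is then at most $C(n^{-1/2}+\Delta)$. ∎

The two claims after Theorem 2 follow from the same argument. If $\|g_j\|>\rho$, then $j\in\widehat S$ with probability $1-o(1)$. If this holds for all $j\in S$, then $\widehat S=S$ with probability $1-o(1)$, and in that case every $B_j$ is zero.

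### A.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Since $p\le n$, for large $N$ we have $q\ge\sqrt p\,n^{1/(2m)}\ge p^{1/2+\eta}$. Also $p\ge q\to\infty$, $k=o(q)$ and $\sqrt n\Delta\to0$. So Theorem 2 and Lemma A.9 apply for each fixed $\gamma$, with a common constant $C(\gamma)$. Let $\gamma\to0$ so slowly that $C(\gamma)\le\min(N,p)$ and $C(\gamma)\sqrt n\Delta\to0$. Then the intervals are $(\alpha,q)$-honest and $\widehat\delta=o_P(n^{-1/2})$.

Lemmas A.5 and A.6 do not involve $\gamma$. They show that, with probability tending to one, $\widehat S\subset S$ and (3.7) is the reported interval for $j\notin S$. Its length is $(1+o_P(1))\,2\operatorname{cv}(\alpha)v_j^{1/2}$.

Both $v_j$ and $\operatorname{sd}_j^2(\widehat S)$ have the form $e^\top G^{-1}\Xi G^{-1}e$. Here $G=\sum_iX_i^\top X_i$ and $\Xi=\sum_iX_i^\top\operatorname{Cov}(\boldsymbol\epsilon_i\mid\mathbb Z)X_i$ are restricted to $V(\widehat S)$. The sums run over $I_1$ in the first case and over all individuals in the second. By (A.5), $\|G^{-1}\|\le C/n$ and $\|\Xi\|\le Cn$ in both cases. Adding $I_0$ changes $G$ and $\Xi$ by $O(n/\log N)$ in norm. Since $v_j\asymp1/n$, it follows that $v_j/\operatorname{sd}_j^2(\widehat S)\to1$.

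In case (a), let $\sigma^2$ be the common error variance. Then
$$\operatorname{sd}_j^2(S')=\sigma^2\sup_{0\ne u\in V(S')}\frac{u_j(z_j)^2}{\sum_i|X_iu|^2},$$
which is increasing in $S'$. So $\operatorname{sd}_j(\widehat S)\le\operatorname{sd}_j(S)$ whenever $\widehat S\subset S$. In case (b), Lemma A.5 gives $\widehat S=S$ with probability tending to one. ∎

*Proof of Corollary 1.* Condition (4.2) is equivalent to $q^*=o(p)$. If it holds, apply Theorem 3 with $q=(pq^*)^{1/2}$.

If it fails and $q=o(p)$, then $q/q^*\to0$ along a subsequence. By (1.1) and (4.1), $\sqrt n\Delta\to\infty$ along that subsequence. Also $\alpha+q/p<1/8$ for large $N$. Theorem 1 then excludes root-$n$ length on $\mathcal P_k$. ∎
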